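\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ki}{\mathcal{K}_\infty}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\al}{\underline{\alpha}}
\newcommand{\au}{\overline{\alpha}}

\title{Robust Consensus of Lipschitz Multi-agent Systems on Quasi-strongly
Connected Digraphs: A Short Proof via One Dissipation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng, Wang and Zheng proposed an edge-based consensus controller for identical
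globally Lipschitz agents with bounded disturbances on a strongly or
quasi-strongly connected digraph, and analysed it with small-gain theorems. The
controller contains two comparison functions that their theorems leave
unspecified. We show that, for arbitrary prescribed gains and positive decay
rates, an explicit choice of these functions gives input-to-state stability
(ISS) and robust consensus. The proof treats both classes of digraphs by
completing one square and needs no small-gain hypothesis. The functions cannot
be arbitrary: with the tightest choice, the consensus claims fail under the
original gain conditions, already on directed cycles with five and six nodes.
For comparison functions fixed in advance, a direct argument gives ISS of the
composed edge system when every loop gain, including those through the
cospanning tree, is at most the identity. For the spanning-tree controller this
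again yields robust consensus.
\end{abstract}

\section{Introduction}

Consensus is a basic problem in the coordination of multi-agent systems, and it
is classically studied through the graph Laplacian \cite{OM}. The edge agreement
framework of Zelazo and Mesbahi \cite{ZM} takes the differences along the edges
as the state. Consensus then becomes stability of the origin, and the edges of a
spanning tree serve as coordinates.

Zeng, Wang and Zheng \cite{ZWZ} carried this framework over to digraphs with
nonlinear agents and bounded disturbances. Their two main theorems state that,
for any specified decay rates and gains, one can design edge controllers of a
given form that make each edge subsystem input-to-state stable (ISS) and, under
small-gain conditions, achieve robust consensus. Later work builds Lyapunov
functions in edge coordinates for quantized measurements \cite{ZWZ2},
connectivity constraints \cite{RLSM} and signed digraphs \cite{SFD}. Those papers
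concern other protocols, and we know of no other proof of the theorems of
\cite{ZWZ}.

The argument in \cite{ZWZ} rests on the cyclic-small-gain theorem \cite{LHJ}; see
\cite{DRW,KJ} for related results and \cite{JL} for a recent survey. For
quasi-strongly connected digraphs it also uses a decomposition into strongly
connected components, a cascade theorem, a Lyapunov function for the cospanning
tree and a second small-gain step.

This paper makes three contributions. First, Theorem~\ref{thm:main} proves both
design theorems without any of those tools. We keep the control law of
\cite{ZWZ} and the specified rates and gains. The comparison functions $\al,\au$
in that law are not specified in the theorems of \cite{ZWZ}, and we choose them
as part of the design. The choice can raise the feedback gain, and it makes the
small-gain hypotheses unnecessary. Second, we show that the stronger reading, in
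which $\al,\au$ are arbitrary bounds on the Lyapunov function, is false for both
theorems under the gain conditions used in \cite{ZWZ}. Third, for such arbitrary
bounds, Theorem~\ref{thm:fixed} proves ISS of the composed edge system under a
condition on all loops, with no appeal to a small-gain theorem.

The ingredients are elementary and have earlier sources. Lemma~\ref{lem:diss} is
the one-edge computation of \cite{ZWZ}, an instance of gain assignment
\cite{JTP}. Completing the square is the usual high-gain damping argument
\cite{Kh}. What we add is the observation that the one-edge inequalities can
simply be summed, and that the sum is unaffected by the pseudoinverse through
which the edge inputs are implemented.

Section~\ref{sec:prelim} fixes notation and proves two elementary lemmas.
Section~\ref{sec:edge} derives the edge dynamics and recalls the assertions of
\cite{ZWZ}. Section~\ref{sec:main} proves the main results,
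Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:end}
concludes.

\section{Basic Concepts and Preliminary Results}\label{sec:prelim}

\subsection{Graph and Matrix}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm
and $\|\cdot\|_\infty$ for the supremum norm of a signal. Matrices act blockwise
on stacks of vectors in $\R^n$.

Let $\cG$ be a digraph without self-loops, with $N\ge2$ nodes and edges
$e_1,\dots,e_L$. Column $k$ of the incidence matrix $E$ has $+1$ at the initial
node of $e_k$, $-1$ at its terminal node and $0$ elsewhere. The edge adjacency
matrix is
\[
[A_e]_{kl}=\begin{cases}
+1&\text{if $l\ne k$ and $e_l$ starts where $e_k$ starts},\\
-1&\text{if $e_l$ starts where $e_k$ ends},\\
0&\text{otherwise},
\end{cases}
\]
and the edge Laplacian is $I+A_e$. We call $e_l$ an \emph{outgoing neighbor} of
$e_k$ if $[A_e]_{kl}\ne0$.

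The digraph is \emph{quasi-strongly connected} if it has a directed spanning
tree. The remaining edges form the \emph{cospanning tree}, and we write
$E=[E_\cT\ \ E_\cC]$ accordingly. The columns of $E_\cT$ are independent, as one
sees by removing leaves. Moreover $E_\cC=E_\cT T$, where each column of $T$
records the signed tree path between the ends of a cospanning edge.

\subsection{ISS and Loop Gains}

The class $\Ki$ consists of the increasing homeomorphisms of $[0,\infty)$, and
$\mathcal K$ and $\mathcal{KL}$ have their usual meaning \cite{So}. A system with
state $z$ and input $w$ is \emph{ISS} if all its solutions satisfy
$|z(t)|\le\beta(|z(0)|,t)+\chi(\|w\|_\infty)$ for some fixed
$\beta\in\mathcal{KL}$ and $\chi\in\mathcal K$.

\begin{lemma}\label{lem:gron}
Let $a>0$ and $c\ge0$. If $\zeta$ is absolutely continuous and
$\zeta^\top\dot\zeta\le-a|\zeta|^2+c|\zeta|$ almost everywhere, then
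$|\zeta(t)|\le e^{-at}|\zeta(0)|+c/a$.
\end{lemma}

\begin{proof}
Almost everywhere $\frac{d}{dt}|\zeta|\le-a|\zeta|+c$. This follows by division
where $\zeta\ne0$, and where $\zeta=0$ the derivative vanishes because $|\zeta|$
has a minimum. Multiply by $e^{at}$ and integrate.
\end{proof}

The rest of this subsection is used only for Theorem~\ref{thm:fixed}. Suppose
that gains $g_{kj}\in\Ki$ label the arcs $(k,j)$ of a finite digraph. The
\emph{gain} of a walk $k_0,\dots,k_r$ is
$g_{k_0k_1}\circ\dots\circ g_{k_{r-1}k_r}$, and a walk of length zero has gain
$\Id$. A \emph{loop} is a simple directed cycle.

\begin{lemma}\label{lem:box}
If every loop has gain at most $\Id$, there are $1$-Lipschitz functions
$q_k\in\Ki$ with $\sum_kq_k=\Id$ and $g_{kj}\circ q_j\le q_k$ for every arc
$(k,j)$.
\end{lemma}

\begin{proof}
Let $Q_k$ be the supremum of the gains of all walks starting at $k$. Deleting a
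loop from a walk does not decrease its gain, so $Q_k$ is a maximum over finitely
many paths and lies in $\Ki$. Prefixing the arc $(k,j)$ to a walk shows
$g_{kj}\circ Q_j\le Q_k$. Put $q_k=Q_k\circ(\sum_jQ_j)^{-1}$. These functions are
increasing and sum to $\Id$, so each is $1$-Lipschitz.
\end{proof}

The functions $Q_k$ are due to Karafyllis and Jiang \cite{KJ}. To form the usual
Lyapunov function from their inverses one must regularize them \cite{Ru}. Here
the classical device of parametrizing a monotone curve by the sum of its
coordinates gives all the regularity we need.

\section{The Edge Laplacian Dynamics}\label{sec:edge}

The agents and the protocol are those of \cite{ZWZ}:
\begin{equation}\label{eq:agents}
\dot x_i=f(t,x_i)+w_i+\mu_i,\qquad
\mu_i=-\sum_{(i,i')\text{ an edge}}(x_i-x_{i'})+u_i,\qquad x_i\in\R^n .
\end{equation}

\begin{assumption}\label{as}
The function $f$ is continuous and $|f(t,a)-f(t,b)|\le\eta|a-b|$ for all
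$t,a,b$. The stacked disturbance $w$ is measurable and bounded.
\end{assumption}

\begin{definition}
The protocol achieves \emph{robust consensus} if there is $\ell\in\mathcal K$ such
that all solutions satisfy
$\limsup_{t\to\infty}|x_i(t)-x_{i'}(t)|\le\ell(\|w\|_\infty)$ for all $i,i'$.
\end{definition}

A control is designed on a set $\cD$ of $m$ edges, with incidence matrix $B$.
There are two cases.
\begin{description}
\item[Case 1.] $\cG$ is strongly connected, $\cD$ contains all edges, and $B=E$.
\item[Case 2.] $\cG$ is quasi-strongly connected, $\cD$ is a directed spanning
tree, and $B=E_\cT$.
\end{description}
For $e_k=(i,i')$ put $z_k=x_i-x_{i'}$, and let $z=(z_k)_{k\in\cD}=B^\top x$. In
Case~2 the other edge states form the vector $z_\cC=T^\top z$, so a bound on $z$
bounds all edge states.

For $k\in\cD$ let $y_k=\sum_{l=1}^L[A_e]_{kl}z_l$. Let $J_k$ contain the outgoing
neighbors $l\in\cD$ of $e_k$, with weights $b_{kl}=1$. If in Case~2 the edge $e_k$
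has $d_k\ge1$ outgoing neighbors in the cospanning tree, add the symbol $\cC$ to
$J_k$, with weight $b_{k\cC}=\sqrt{d_k}$. By linearity and the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:y}
y=Mz\ \text{ for a constant matrix }M,\qquad
|y_k|\le\sum_{j\in J_k}b_{kj}|z_j| .
\end{equation}
Subtracting the equations \eqref{eq:agents} at the two ends of $e_k$ gives
\begin{equation}\label{eq:edge}
\dot z_k=F_k-z_k-y_k+[B^\top w]_k+[B^\top u]_k,\qquad |F_k|\le\eta|z_k|,
\end{equation}
where $F_k=f(t,x_i)-f(t,x_{i'})$.

Put $\theta(s)=s^2/2$ and $V_j=\theta(|z_j|)$. Call a pair $\al,\au\in\Ki$
\emph{admissible} if $\al\le\theta\le\au$. Given $\xi\ge0$, rates $\sigma_k>0$ and
gains $\gamma_{kj}\in\Ki$ for $k\in\cD$ and $j\in J_k$, the control law of
\cite{ZWZ} is
\begin{equation}\label{eq:law}
\begin{gathered}
v_k=-\frac{z_k}{|z_k|}\Bigl[\eta|z_k|+\sum_{j\in J_k}b_{kj}\rho_{kj}(|z_k|)
+\sqrt2\,\xi\Bigr]+\Bigl(1-\frac{\sigma_k}2\Bigr)z_k,\\
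\rho_{kj}=\al^{-1}\circ\gamma_{kj}^{-1}\circ\au,\qquad u=(B^\top)^\dagger v .
\end{gathered}
\end{equation}
The $k$-th \emph{subsystem} is
\begin{equation}\label{eq:sub}
\dot z_k=\Phi_k:=F_k-z_k-y_k+[B^\top w]_k+v_k,
\end{equation}
in which $F_k$ may be any measurable term with $|F_k|\le\eta|z_k|$. The
\emph{composed system} is $\dot z=\Phi$ with $y=Mz$. The matrix
$\Pi=B^\top(B^\top)^\dagger$ is the orthogonal projection onto the range of
$B^\top$. By \eqref{eq:edge}, the actual \emph{closed loop} satisfies
\begin{equation}\label{eq:loop}
\dot z=\Phi-(I-\Pi)v,\qquad \Pi z=z .
\end{equation}
In Case~2 we have $\Pi=I$, so the closed loop obeys the composed system. In
Case~1 the two differ.

At $z_k=0$ the quotient $z_k/|z_k|$ may be any vector of norm at most one.
Solutions are absolutely continuous and satisfy the equations almost everywhere.
This includes all Filippov solutions. For a measurable, locally bounded
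right-hand side these exist locally and continue as long as they stay bounded
\cite[\S7]{Fi}.

Theorems 1 and 2 of \cite{ZWZ} concern Cases 1 and 2 respectively. They state
that for any specified $\sigma_k$ and $\gamma_{kj}$ one can design \eqref{eq:law}
so that the following hold.
\begin{enumerate}
\item[(A)] Each subsystem is ISS and, for disturbances bounded by $\xi$,
\begin{equation}\label{eq:imp}
V_k\ge\gamma_{kj}(V_j)\ \text{ for all }j\in J_k
\quad\Longrightarrow\quad \nabla V_k\,\Phi_k\le-\sigma_kV_k .
\end{equation}
\item[(B)] The composed system is ISS.
\item[(C)] The protocol achieves robust consensus.
\end{enumerate}
For (B) and (C), the hypotheses used in \cite{ZWZ} are that every loop formed by
the gains $\gamma_{kl}$ with $k,l\in\cD$ has gain less than $\Id$ and, in Case~2,
that
\begin{equation}\label{eq:old}
\gamma_{k\cC}<\frac{\Id}{\bar\lambda_1(N-1)},
\end{equation}
where $\bar\lambda_1$ is the smallest nonzero eigenvalue of $TT^\top$. We call
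these the \emph{original gain conditions}.

\section{Robust Consensus via ISS Design}\label{sec:main}

Throughout this section Assumption~\ref{as} holds, and
\[
\sigma=\min_k\sigma_k,\qquad
\delta=\sqrt2\,\max\{\|w\|_\infty-\xi,\,0\}\le\sqrt2\,\|w\|_\infty .
\]
Both theorems follow from one inequality.

\begin{lemma}\label{lem:diss}
For every admissible pair, $z_k^\top\Phi_k\le|z_k|\,h_k$, where
\[
h_k=-\frac{\sigma_k}2|z_k|+\delta+|y_k|-\sum_{j\in J_k}b_{kj}\rho_{kj}(|z_k|).
\]
If the premise of \eqref{eq:imp} holds, then
$h_k\le-\frac{\sigma_k}2|z_k|+\delta$.
\end{lemma}

\begin{proof}
Insert \eqref{eq:law} into \eqref{eq:sub} and use $|F_k|\le\eta|z_k|$ and
$|[B^\top w]_k|\le\sqrt2\,|w|\le\sqrt2\,\xi+\delta$. This gives the first claim.
The premise of \eqref{eq:imp} gives $\gamma_{kj}(\al(|z_j|))\le\au(|z_k|)$, that
is, $|z_j|\le\rho_{kj}(|z_k|)$. The second claim now follows from \eqref{eq:y}.
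\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
In Case~1 or Case~2, let $\sigma_k>0$ and $\gamma_{kj}\in\Ki$ be arbitrary.
\begin{enumerate}
\item[(i)] For every admissible pair, each subsystem \eqref{eq:sub} is ISS with
inputs $w$ and $z_j$, $j\in J_k$. It satisfies \eqref{eq:imp} if
$\|w\|_\infty\le\xi$.
\item[(ii)] Fix $\kappa>0$ with $\kappa\ge\|M\|^2/\sigma$, and use the admissible
pair
\begin{equation}\label{eq:pair}
\al=\theta,\qquad
\au(s)=\max\Bigl\{\theta(s),\ \max_{k,j}\gamma_{kj}\bigl(\theta(\kappa s)\bigr)\Bigr\}.
\end{equation}
Then the composed system and the closed loop both satisfy
\begin{equation}\label{eq:iss}
|z(t)|\le e^{-\sigma t/4}|z(0)|+\frac{4\sqrt m}{\sigma}\,\delta,\qquad t\ge0 .
\end{equation}
Hence both are ISS, and the protocol achieves robust consensus.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:y},
$h_k\le-\frac{\sigma_k}2|z_k|+\delta+\sum_jb_{kj}\|z_j\|_\infty$, so
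Lemmas~\ref{lem:diss} and~\ref{lem:gron} give ISS. If $\|w\|_\infty\le\xi$, then
$\delta=0$ and Lemma~\ref{lem:diss} gives \eqref{eq:imp}.

(ii) The choice \eqref{eq:pair} gives $\rho_{kj}(s)\ge\kappa s$. If
$J_k\ne\emptyset$, then, since $b_{kj}\ge1$,
\[
|z_k|\Bigl(|y_k|-\sum_{j\in J_k}b_{kj}\rho_{kj}(|z_k|)\Bigr)
\le|z_k||y_k|-\kappa|z_k|^2\le\frac{|y_k|^2}{4\kappa}.
\]
If $J_k=\emptyset$, then $y_k=0$ and the two outer expressions both vanish.
Summing the inequality of Lemma~\ref{lem:diss} over $k$ therefore gives
\[
z^\top\Phi\le-\frac\sigma2|z|^2+\sqrt m\,\delta|z|+\frac{|Mz|^2}{4\kappa}
\le-\frac\sigma4|z|^2+\sqrt m\,\delta|z| .
\]
For the composed system $z^\top\dot z=z^\top\Phi$. The same holds for the closed
loop \eqref{eq:loop}, because there $z^\top(I-\Pi)=0$. Lemma~\ref{lem:gron} now
gives \eqref{eq:iss} on the interval of existence.

In the closed loop the inputs $\mu_i$ are thus bounded, and $f$ grows at most
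linearly in $x_i$, so solutions continue for all $t\ge0$. Ignoring orientation,
any two nodes are joined by a path in $\cD$. Hence
$|x_i-x_{i'}|\le\sqrt m\,|z|$, and robust consensus holds with
$\ell(s)=4\sqrt2\,ms/\sigma$.
\end{proof}

This proves (A), (B) and (C) in both cases, with no condition on the gains. When
$\|w\|_\infty\le\xi$, the agents reach exact consensus at an exponential rate.

\begin{remark}
Part (ii) uses \eqref{eq:pair} only through $\rho_{kj}\ge\kappa\,\Id$. Its
conclusion therefore also holds for every admissible pair when all
$\gamma_{kj}\le\Id/\kappa^2$, since then
$\gamma_{kj}(\al(\kappa s))\le\theta(s)\le\au(s)$.
\end{remark}

\begin{remark}
The model in \cite{ZWZ} bounds each $|w_i|$ by $\xi$, while the derivation of
\eqref{eq:imp} there bounds the stacked vector by $\xi$. Our ISS and consensus
conclusions hold for all bounded $w$, so they cover both conventions. The
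implication \eqref{eq:imp} does not follow from the componentwise bound: take
$f=0$, $\xi>0$, $w_i=-w_{i'}=\xi z_k/|z_k|$, zero inputs $z_j$ and small
$z_k\ne0$. Under that bound it holds, by the same proof, once $\sqrt2\,\xi$ is
replaced by $2\xi$ in \eqref{eq:law}.
\end{remark}

\subsection{Comparison Functions Fixed in Advance}

When $\al,\au$ are prescribed, the gains matter. In Case~2 with a nonempty
cospanning tree, the relation $z_\cC=T^\top z$ gives
\begin{equation}\label{eq:back}
V_\cC\le\Lambda\max_{l\in\cD}V_l,\qquad \Lambda=(N-1)\,\lambda_{\max}(TT^\top).
\end{equation}
We then regard $\cC$ as one more vertex, with gains $\gamma_{\cC l}=\Lambda\,\Id$
for all $l\in\cD$. The \emph{gain digraph} has vertex set $\cD$, together with
$\cC$ when it is present, and one arc $(k,j)$ for each gain $\gamma_{kj}$.

\begin{theorem}\label{thm:fixed}
In Case~1 or Case~2, let the rates $\sigma_k>0$ and the admissible pair be
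arbitrary. If every loop of the gain digraph has gain at most $\Id$, then the
composed system is ISS. In Case~2 the protocol then achieves robust consensus.
\end{theorem}

\begin{proof}
We trap $z$ in a slowly shrinking box, using the first-contact argument familiar
from differential inequalities. The gains
$g_{kj}=\theta^{-1}\circ\gamma_{kj}\circ\theta$ satisfy the same loop condition.
Take $q_k$ from Lemma~\ref{lem:box} and put $q=\min_kq_k$. Since $q\in\Ki$ is
Lipschitz, the flow $\varphi(s,t)$ of $\dot s=-\frac\sigma8q(s)$ is of class
$\mathcal{KL}$ and is positive for $s>0$. Fix $s>q^{-1}(|z(0)|)$ and set
\[
R(t)=\max\{\varphi(s,t),\,q^{-1}(4\delta/\sigma)\},\qquad p_k(t)=q_k(R(t))>0 .
\]
Then $p_k(0)>|z(0)|$ and $p_k\ge4\delta/\sigma$. As $R$ is nonincreasing and $q_k$
is $1$-Lipschitz, almost everywhere
\[
\dot p_k\ge\dot R\ge-\tfrac\sigma8q(R)\ge-\tfrac\sigma8p_k .
\]

Suppose that $t_0>0$ is the first time at which $|z_k|=p_k$ for some $k\in\cD$.
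At $t_0$ we have $|z_l|\le p_l$ for all $l\in\cD$. If $\cC$ is present,
\eqref{eq:back} also gives $|z_\cC|\le\max_lg_{\cC l}(p_l)\le p_\cC$. Thus
$g_{kj}(|z_j|)\le g_{kj}(p_j)\le p_k=|z_k|$ for all $j\in J_k$, which is the
premise of \eqref{eq:imp}. By Lemma~\ref{lem:diss}, $h_k\le-\frac\sigma4p_k$ at
$t_0$. Since $h_k$ and $p_k$ are continuous, almost everywhere near $t_0$
\[
\tfrac{d}{dt}|z_k|\le h_k<-\tfrac\sigma8p_k\le\dot p_k .
\]
So $|z_k|-p_k$ is negative and decreasing just before $t_0$, and cannot vanish at
$t_0$.

Hence $|z|\le\sum_kp_k=R$ at all times. Letting $s\downarrow q^{-1}(|z(0)|)$ gives
the ISS estimate
\[
|z(t)|\le\max\bigl\{\varphi\bigl(q^{-1}(|z(0)|),t\bigr),\ q^{-1}(4\delta/\sigma)\bigr\}.
\]
In Case~2 the closed loop obeys the composed system, and robust consensus follows
as in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:simple}
In Case~1 the original gain conditions imply the hypothesis of
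Theorem~\ref{thm:fixed}, so they give (B) for every admissible pair. In Case~2 a
loop passes through $\cC$ at most once. It is therefore enough that
$\gamma_{kl}\le\Id$ for $k,l\in\cD$ and that \eqref{eq:old} holds with
$\lambda_{\max}(TT^\top)$ in place of $\bar\lambda_1$.
\end{remark}

\section{Counterexamples}\label{sec:ex}

We now show that the original gain conditions do not suffice when
$\al=\au=\theta$. Nothing above depends on this section.

Take $n=1$, $f=0$, $w=0$, $\eta=\xi=0$ and $\gamma_{kj}=\Id/r_{kj}^2$ with
constants $r_{kj}>0$. Then $\rho_{kj}=r_{kj}\Id$, and applying $\Pi$ to
\eqref{eq:loop} gives the linear system
\[
\dot z=\Pi\Phi,\qquad \Phi_k=-c_kz_k-y_k,\qquad
c_k=\frac{\sigma_k}2+\sum_{j\in J_k}b_{kj}r_{kj},
\]
on the range of $B^\top$. An eigenvalue with positive real part refutes (C), and
in Case~2 it also refutes (B).

By the Routh--Hurwitz criterion, if a real quartic
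$a_0\lambda^4+a_1\lambda^3+a_2\lambda^2+a_3\lambda+a_4$ with $a_0>0$ has all its
roots in the open left half-plane, then $H:=a_1a_2a_3-a_0a_3^2-a_1^2a_4>0$. By
continuity, $H<0$ forces a root with positive real part.

\subsection{Case 1: Strongly Connected}

\begin{example}\label{ex:one}
On the directed cycle with six nodes, $y_k=-z_{k+1}$, with indices modulo $6$. For
$\varepsilon,\tau>0$ put $c_1=\dots=c_5=\varepsilon$ and $c_6=\varepsilon+6\tau$,
realized by $\sigma_k=c_k$ and $r_{k,k+1}=c_k/2$. For fixed $\varepsilon$ and
large $\tau$, the only loop has gain less than $\Id$.

The vectors $(\omega^k)_{k=1}^6$ with $\omega^6=1$ and $\omega\ne1$ form a basis of
the complexified range of $E^\top$. In this basis the closed-loop matrix is
$\operatorname{diag}(\omega)-\varepsilon I-\tau\mathbf 1\mathbf 1^\top$. Its
characteristic polynomial is
\[
P(\lambda+\varepsilon)+\tau P'(\lambda+\varepsilon),\qquad
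P(\lambda)=1+\lambda+\dots+\lambda^5 .
\]
The quartic $P'=5\lambda^4+4\lambda^3+3\lambda^2+2\lambda+1$ has $H=-12$, so it
has a root $\lambda_0$ with $\operatorname{Re}\lambda_0>0$. Fix
$\varepsilon<\operatorname{Re}\lambda_0$. By Rouch\'e's theorem an eigenvalue
tends to $\lambda_0-\varepsilon$ as $\tau\to\infty$. Thus (C) fails for large
$\tau$, although the composed system is ISS by Theorem~\ref{thm:fixed}.
\end{example}

\subsection{Case 2: Quasi-strongly Connected}

\begin{example}\label{ex:two}
On the directed cycle with five nodes, take the tree $e_1,\dots,e_4$. Then
$z_\cC=-(z_1+\dots+z_4)$, and the only nonzero eigenvalue of $TT^\top$ is $4$.
There are no loops within $\cD$, and $r_{4\cC}=5$ satisfies \eqref{eq:old}. Take
$\sigma_4=2$, and $\sigma_k=2r_{k,k+1}=\varepsilon$ for $k\le3$. The closed loop is
\[
\dot z_k=-\varepsilon z_k+z_{k+1}\quad(k\le3),\qquad
\dot z_4=-z_1-z_2-z_3-7z_4 .
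\]
As $\varepsilon\to0$, its characteristic polynomial tends to
$\lambda^4+7\lambda^3+\lambda^2+\lambda+1$, which has $H=-43$. So (B) and (C) fail
for small $\varepsilon>0$.
\end{example}

\begin{example}\label{ex:three}
Let the tree consist of the paths $o\to0\to1\to\dots\to100$ and
$o\to0'\to1'\to\dots\to100'$, so that $N-1=202$. Add the edges $(0,i')$ and
$(0',i)$ for $1\le i\le100$. The rows of $T$ for the tree edges not leaving $o$
form a triangular matrix with unit diagonal, so the columns of $T$ are
independent. Combining three consecutive columns from one branch with
coefficients $1,-2,1$ gives a vector of squared norm $2$. Hence
$\bar\lambda_1\le2/6$. The choice $r_{kl}=2$, $r_{k\cC}=9$ satisfies the original
gain conditions, since $202/3<81$.

Give the edges $e_k=(0,1)$ and $e_l=(0',1')$ the rate $2$, and all other tree edges
the rate $2\tau$. Then $c_k=c_l=1+2+10\cdot9=93$. Up to terms in the other tree
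states, $y_k=100z_l$ and $y_l=100z_k$. As $\tau\to\infty$, the characteristic
polynomial divided by $\tau^{200}$ tends to $(\lambda+93)^2-100^2$. An eigenvalue
therefore tends to $7$, and (B) and (C) fail for large $\tau$.
\end{example}

Example~\ref{ex:one} shows that the last sentence of Theorem~\ref{thm:fixed} does
not extend to Case~1. Examples~\ref{ex:two} and~\ref{ex:three} show that neither
of the two changes to the original gain conditions in Remark~\ref{rem:simple}
suffices alone.

\section{Conclusions}\label{sec:end}

With the comparison functions \eqref{eq:pair}, the design theorems of \cite{ZWZ}
for globally Lipschitz agents follow by summing one inequality over the edges and
completing a square. The argument covers strongly and quasi-strongly connected
digraphs together and gives an explicit exponential estimate, at the price of a
feedback gain that depends on the graph. For arbitrary comparison functions, the
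original gain conditions do not guarantee consensus. In that setting, bounding
every loop gain by the identity still gives ISS of the composed system, and
robust consensus for the spanning-tree controller.

\end{document}
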